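\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Statistical Inference from Repeatedly Nominated Sets: Minimax Rates for Estimating a Prevalence with Ties and Ranking Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial nomination sampling saves costly measurements by asking a nominator which units in a set of size $m$ are tied for the smallest value. This paper determines how much can be saved when the nominator makes errors. The answers may be random, intransitive and dependent on the other units in the set, but the nominator is assumed to have no memory of earlier sets. Suppose that the prevalence is at most $\theta$, that a case is left out of the tied units with probability at most $\eps\le1/2$, and that the mean number of tied units is at most $m\kappa+(1-\kappa)^m$. If $\theta\le\kappa+\eps/m$ and $Q\ge n\ge\max\{m,1/\theta\}$, the minimax mean square error over all adaptive designs with $n$ measurements and $Q$ nominations is shown to be, up to universal constants,
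\[
\frac{\theta}{n}\left\{\frac{n}{mQ}+\kappa+\frac{\eps}{m}\log\frac1\eps+\eps\min(1,n\theta\eps)\right\}.
\]
For unbiased estimation the last term becomes $\eps$. Both rates are attained by a new design, tuned with $\kappa$ and $\eps$, in which the nominees are presented to the nominator again. When $Q/n\to\infty$, we also obtain the exact efficiency bound of each individual nominator, and one unbiased, asymptotically normal procedure which attains it without knowing the nominator. Finally, the largest value of this bound is found for a given prevalence, tie size and non-extreme miss rate. The efficiency gain over simple random sampling is not limited by the set size.
\end{abstract}

\section{Introduction}\label{sec:intro}

The prevalence of a disease is often the probability $F(t)$ that a costly variable falls below a threshold $t$. Osteoporosis, for example, is diagnosed from a scan of bone mineral density. If the disease is rare, simple random sampling (SRS) spends almost all scans on healthy people. A physician who looks at a few patients can usually say, at little cost, which of them are the most likely to be ill. The physician will sometimes be undecided and sometimes wrong. A researcher planning a survey then needs to know how many scans this kind of advice can save, and how it should be used.

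Nomination sampling (NS), due to \citet{Willemain}, measures the unit judged to be the most extreme in each of $n$ sets of size $m$. It has been used to estimate the cumulative distribution function (CDF) \citep{Boyles} and a proportion \citep{ZM}. \citet{AZA} introduced partial nomination sampling (PNS), in which several units may be declared tied for the lowest rank and one of them is measured at random. They gave two CDF estimators and proved asymptotic normality under perfect ranking. Their osteoporosis study also shows the effect of real ranking errors. With $m=5$, a prevalence of $0.061$ is underestimated by almost $0.02$, and the relative efficiency drops from about $3.5$ at $n=10$ to about $1.2$ at $n=100$.

These designs belong to ranked set sampling \citep{McIntyre,Takahasi}. That literature includes ranking errors \citep{Dell}, CDF estimation \citep{Stokes,DZ}, ties \citep{Ozturk,Frey,ZW}, optimal allocation among ranks for a proportion \citep{Chen}, and repeated ranking \citep{AlSaleh}. It studies specified designs and does not give the best precision attainable from a fallible nominator by any design.

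When a covariate is observed on every unit, the best design is the allocation of \citet{Neyman}; see \citet{Hahn}, \citet{Armstrong} and \citet{Zrnic} for adaptive versions and efficiency bounds. Minimax results with separate budgets for screening and measuring were obtained by \citet{Fitas} and \citet{Sarkar} for auditing selection by a numerical score. A nominator, however, supplies no score, and the answers need not agree with any ordering of the population. \citet{Balcan} and \citet{Ailon} showed that intransitive pairwise answers without ties can be turned into a ranking with a comparable misranking rate, using order $N^2$ and $N\log N$ comparisons, respectively, to rank $N$ units completely. Their idea of converting local answers into ranks is used here, but our answers concern sets of any size, contain ties, and are limited to a constant number per set screened.

In this paper, we find the minimax risk, up to universal constants, over all designs based on partial nominations from a nominator without memory. The result holds in finite samples, for a miss rate of at most $1/2$, a prevalence small enough to be compatible with the miss rate and tie size, and $Q\ge n\ge\max\{m,1/\theta\}$. It separates the costs of a limited number of nominations, of ties, and of errors. Section \ref{sec:design} describes the model and the new design. Section \ref{sec:est} proves the minimax theorem and then gives an exactly efficient procedure for $Q/n\to\infty$. Section \ref{sec:comp} makes comparisons with SRS and PNS, and Section \ref{sec:concl} concludes. Throughout, $c$ and $C$ denote positive universal constants unless stated otherwise.

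\section{Sampling design set up}\label{sec:design}

Let the units $X_1,X_2,\ldots$ be independent draws from a distribution $P$ on a standard Borel space. A unit comprises everything that may influence the nominator, together with the variable of interest $Y$, whose CDF is $F$. A unit with $Y\le t$ is called a case, and we write $D=\I(Y\le t)$.

Fix $m\ge2$. In a \emph{nomination}, $m$ distinct units are presented and the nominator returns a nonempty subset $S$ of them, the tied set. A \emph{nominator} is an arbitrary Markov kernel $K(S\mid x_1,\ldots,x_m)$. Units are presented in random order, so $K$ is equivariant under permutations. Different answers are conditionally independent given the units, which is what we mean by having no memory. Errors may nevertheless persist: a patient who looks healthy may be passed over every time. Ranking by an ordinal covariate is one example.

The researcher sees only the tied sets and the measured values. An \emph{$(n,Q)$-procedure} is any sequential, possibly randomized, rule which draws units, makes at most $Q$ nominations and at most $n$ measurements, and returns an estimate. A unit may be presented more than once. The MinPNS design of \citet{AZA} uses $Q=n$ disjoint sets and measures one random member of each tied set.

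We summarize a nominator by two numbers. For a set of independent units let $R=|S|$ and $s=\E R$. The \emph{tie index} is the unique $\kappa\in[0,1]$ for which $s=m\kappa+(1-\kappa)^m$. It is zero when there are no ties, and
\begin{equation}\label{eq:s}
s-1\le\min\{m\kappa,\ m^2\kappa^2/2\}.
\end{equation}
The \emph{miss rate} is
\[
\eps(t)=\E\{e(X)\mid Y\le t\},\qquad\text{where}\quad e(x)=\PP(1\notin S\mid X_1=x),
\]
with $\eps(t)=0$ if $F(t)=0$. In MinPNS, the average of $RD/m$ over the measured units has expectation $F(t)\{1-\eps(t)\}$. Thus the miss rate is also the relative bias of this natural estimator. Let $\mathcal C(\theta,\kappa,\eps)$ be the class of all pairs $(P,K)$ with $F(t)\le\theta$, tie index at most $\kappa$, and $\eps(t)\le\eps$.

The following nominator, denoted by $K_\kappa$, explains the tie index. Each unit carries a standard uniform variable $U$. All units with $U\le\kappa$ are declared tied; if there are none, the unit with the smallest $U$ is nominated. Its tie index is $\kappa$, and $e=e_\kappa(U)$, where
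\[
e_\kappa(u)=\{1-(1-u)^{m-1}\}\,\I(u>\kappa)\le mu .
\]

The proposed design, \emph{repeated partial nomination sampling} (RPNS), has an integer parameter $M\ge2$ and a real parameter $J>0$. Put $N=mM$ and $H=\log\{1+3M/(2J)\}$.
\begin{enumerate}
\item Draw $N$ units, divide them into $M$ sets, and obtain the tied set of each. Let $A$ be the union of the tied sets. The \emph{pool} is initially $A$.
\item If $|A|\le3M/2$, carry out $75M$ trials, stopping earlier if only one unit is left in the pool. In a trial with a pool of size $j$, a challenger is drawn uniformly from the pool and takes part in two independent duels. A \emph{duel} is a nomination from the challenger, one uniformly drawn opponent from the rest of the pool, and $m-2$ fillers drawn uniformly from the $N-j$ units outside the pool. The challenger loses the duel if it is not in the tied set. If it loses both, it leaves the pool and receives rank $j$.
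\item Give the units still in the pool the ranks $1,2,\ldots$ in any order. Each $i\in A$ now has a different rank $r_i$. Set $w_i=1/N$ for $i\notin A$, and
\[
w_i=\frac1N+\frac{J}{(r_i+J)^2}+\frac{\I(r_i\le3M/2)}{H(r_i+J)}\qquad\text{for }i\in A .
\]
\item Draw $I_1,\ldots,I_n$ independently with probabilities $q_i=w_i/\sum_kw_k$, and measure these units.
\end{enumerate}
RPNS uses at most $151M$ nominations and $n$ measurements. Comparing sums with integrals shows that $\sum_kw_k\le3$.

As a hypothetical example, let $m=3$ and $M=4$, and suppose that the tied sets are $\{u_1\}$, $\{u_4,u_5\}$, $\{u_7\}$ and $\{u_{10}\}$. The pool has five members. The first challenger, $u_5$, is shown with $u_1$ and the filler $u_9$, and the physician names $u_1$. It is next shown with $u_7$ and the filler $u_2$, and the physician names $u_2$. Hence $u_5$ leaves with rank $5$. The second answer favors a patient who was rejected earlier, but no attempt is made to reconcile the answers. A challenger who is tied with its opponent in either duel stays in the pool.

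\section{CDF estimation using repeated nominations}\label{sec:est}

\subsection{Estimation based on RPNS}

We consider an estimator of the type of \citet{HH} and a truncated version of it:
\[
\hat F(t)=\frac1n\sum_{l=1}^n\frac{D_{I_l}}{Nq_{I_l}},\qquad
\tilde F(t)=\frac1n\sum_{l=1}^n\frac{D_{I_l}\,\I(I_l\in A)}{Nq_{I_l}} .
\]
Their analysis rests on the following lemma. It says that a unit which is rarely missed in random sets receives a small rank, although the sets used in the duels are far from random samples.

\begin{lem}\label{lem:rank}
Suppose that the tie index is at most $\kappa$. For each $i\le N$ there are an event $E_i\subset\{i\in A,\ r_i\le3M/2\}$ and a random variable $V_i\ge0$ such that $r_i\le V_i$ on $\{i\in A\}\setminus E_i$, and
\[
\E(r_i\I_{E_i}\mid X_i)\le500\,M\,e(X_i),\qquad \E(V_i^2\mid X_i)\le C(m+\kappa N)^2 .
\]
\end{lem}

\begin{proof}
Condition first on all $N$ units. Let $e_i$ be the probability that $i$ is left out of the tied set when presented with a uniform $(m-1)$-subset of the other $N-1$ units. Let $\tau_i$ be the probability that $R\ge2$ for a uniform $m$-subset of those $N-1$ units. By \eqref{eq:s},
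\begin{equation}\label{eq:means}
\E(e_i\mid X_i)=e(X_i),\qquad \E(\tau_i\mid X_i)=\PP(R\ge2)\le m^2\kappa^2/2 .
\end{equation}
Put $j_i=10+7M\sqrt{\tau_i}$. Consider any pool which contains $i$ and has size $j$ with $j_i<j\le3M/2$. Since $j-2\le\frac32(M-1)$ and $N-m+1\ge m(M-1)$,
\[
\pi_j:=\frac{\binom{N-j}{m-2}}{\binom{N-2}{m-2}}=\prod_{l=0}^{m-3}\left(1-\frac{j-2}{N-2-l}\right)\ge\left(1-\frac3{2m}\right)^{m-2}\ge\exp(-3/2)>\frac15 .
\]
Let $\ell_k$ be the probability that pool member $k$, as challenger, loses a duel.

When $i$ is the challenger, its companions are uniform among the $(m-1)$-subsets of the other units which contain exactly one pool member. These form a fraction $\pi_j(j-1)(m-1)/(N-1)\ge(j-1)/(10M)$ of all such subsets. Therefore,
\begin{equation}\label{eq:loss}
\ell_i\le\min\{1,\ 10Me_i/(j-1)\}.
\end{equation}

Next take a duel with a uniform challenger, conditioned on both the challenger and the opponent being different from $i$. The presented set is uniform among the $m$-subsets which avoid $i$ and contain exactly two pool members. Among the $m$-subsets avoiding $i$, these form a fraction
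\[
\frac{\binom{j-1}2\binom{N-j}{m-2}}{\binom{N-1}m}\ge\pi_j\binom{j-1}2\frac{m(m-1)}{N^2}\ge\frac{(j-2)^2}{20M^2}.
\]
So the duel has $R\ge2$ with probability at most $20M^2\tau_i/(j-2)^2\le1/2$. If $R=1$, at least one of the two pool members is left out. Their roles are exchangeable, so the challenger loses with probability at least $1/4$. The conditioning event has probability $(j-2)/j\ge4/5$. Hence $j^{-1}\sum_k\ell_k\ge1/5$, and by Jensen's inequality a trial removes a unit with probability
\begin{equation}\label{eq:progress}
\frac1j\sum_k\ell_k^2\ge\frac1{25}.
\end{equation}

Let $E_i$ be the event that $i$ is removed from a pool of size greater than $j_i$. Trials are independent and identically distributed as long as the pool is unchanged. Given the history up to the time when the above pool is reached, $i$ is therefore the next unit removed with probability at most $\ell_i^2/\sum_k\ell_k^2\le25\ell_i^2/j$. By \eqref{eq:loss},
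\[
\E(r_i\I_{E_i}\mid X_1,\ldots,X_N)\le25\sum_{k\ge1}\min\{1,(10Me_i/k)^2\}\le500Me_i ,
\]
because $\int_0^\infty\min(1,a^2/x^2)\,dx=2a$. The first inequality of the lemma follows from \eqref{eq:means}.

Let $B_i$ be the event that Step 2 is carried out and ends with $i$ in a pool of size greater than $j_i$. On $B_i$, inequality \eqref{eq:progress} holds at all $75M$ trials, yet fewer than $3M/2$ units are removed. Comparison with the binomial distribution with parameters $75M$ and $1/25$, and Chernoff's bound, give $\PP(B_i\mid X_1,\ldots,X_N)\le\exp(-3M/8)$. Define
\[
V_i=j_i+3(|A|-M)+\tfrac32M\,\I_{B_i}.
\]
If Step 2 is skipped, then $r_i\le|A|\le3(|A|-M)$. If it is carried out and $E_i$ does not occur, then either $r_i\le j_i$ or $B_i$ occurs. Thus $r_i\le V_i$ on $\{i\in A\}\setminus E_i$.

It remains to bound the three terms of $V_i$. By \eqref{eq:means}, $\E(j_i^2\mid X_i)\le200+49\kappa^2N^2$. The variable $|A|-M$ is the sum of $R-1$ over the $M$ initial sets. The set containing $i$ contributes less than $m$. The other terms are independent of each other and of $X_i$, with mean at most $m\kappa$ and second moment at most $m^2\kappa$. Their sum has second moment at most $m\kappa N+\kappa^2N^2$. Finally, $M^2\exp(-3M/8)$ is bounded.
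\end{proof}

\begin{thm}\label{thm:upper}
The estimator $\hat F(t)$ is unbiased for every population, every nominator and every $t$. If the tie index is at most $\kappa$ and $J\ge m+\kappa N$, then for every $t$,
\begin{align*}
\V\{\hat F(t)\}&\le\frac{F(t)}N+\frac{CF(t)}n\left\{\frac JN+\frac{\eps(t)H}m\right\}+\frac{3F(t)\eps(t)}n,\\
\E\{\tilde F(t)-F(t)\}^2&\le\frac{F(t)}N+\frac{CF(t)}n\left\{\frac JN+\frac{\eps(t)H}m\right\}+\frac{F(t)^2}M+F(t)^2\eps(t)^2 .
\end{align*}
\end{thm}

\begin{proof}
Let $\mathcal G$ be generated by the units and Steps 1--3. Then $\E\{\hat F(t)\mid\mathcal G\}=N^{-1}\sum_iD_i$, which proves unbiasedness, and
\[
\V\{\hat F(t)\}\le\frac{F(t)}N+\frac1{nN}\sum_{i=1}^N\E\left(\frac{D_i}{Nq_i}\right).
\]
For $i\notin A$ we have $1/(Nq_i)\le3$, and $\PP(i\notin A\mid X_i)=e(X_i)$. On $E_i\cap\{r_i>J\}$, the third term of $w_i$ gives $1/(Nq_i)\le6Hr_i/N$. On the rest of $\{i\in A\}$ we have $r_i\le V_i+J$, and the second term of $w_i$ gives $1/(Nq_i)\le3(V_i+2J)^2/(JN)$. By Lemma \ref{lem:rank},
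\begin{equation}\label{eq:weight}
\E\left\{\frac{\I(i\in A)}{Nq_i}\ \Big|\ X_i\right\}\le C\left\{\frac JN+\frac{He(X_i)}m\right\}.
\end{equation}
Multiplying by $D_i$ and using $\E\{De(X)\}=F(t)\eps(t)$ proves the first bound.

For the truncated estimator, $\E\{\tilde F(t)\mid\mathcal G\}=N^{-1}\sum_{i\in A}D_i$, so its bias is $-F(t)\eps(t)$. The sum consists of $M$ independent terms, one from each initial set. Each is bounded by the number of cases in that set, so its second moment is at most $mF(t)+m^2F(t)^2$. The conditional mean thus has variance at most $F(t)/N+F(t)^2/M$. The expected conditional variance is bounded by \eqref{eq:weight} as before.
\end{proof}

\subsection{The minimax risk}

Let $\mathcal R$ be the infimum, over all $(n,Q)$-procedures, of the largest mean square error for $F(t)$ on $\mathcal C(\theta,\kappa,\eps)$. Let $\mathcal R_u$ be the same infimum over the procedures that are unbiased on this class. The next theorem is our main result. We interpret $\eps\log(1/\eps)$ as zero at $\eps=0$.

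\begin{thm}\label{thm:main}
Let $m\ge2$, $0\le\kappa\le1$, $0\le\eps\le1/2$ and $0<\theta\le\min\{1,\kappa+\eps/m\}$, and suppose that $Q\ge n\ge\max\{m,1/\theta\}$. Put
\[
\Delta=\frac n{mQ}+\kappa+\frac\eps m\log\frac1\eps .
\]
Then
\[
c\le\frac{n\,\mathcal R}{\theta\{\Delta+\eps\min(1,n\theta\eps)\}}\le C,\qquad
c\le\frac{n\,\mathcal R_u}{\theta(\Delta+\eps)}\le C .
\]
For $Q\ge302$, the upper bounds are attained by RPNS with $M=\lfloor Q/151\rfloor$ and $J=n+\kappa N+\eps M$. The estimator is $\hat F(t)$ for $\mathcal R_u$; for $\mathcal R$ it is $\hat F(t)$ if $n\theta\eps\ge1$ and $\tilde F(t)$ otherwise.
\end{thm}

\begin{proof}
Write $L=\log(1/\eps)\ge\log2$, and note that $\kappa+\eps/m\le C\Delta$.

\emph{Upper bounds.} If $Q<302$, then $\kappa+\eps/m\ge\theta\ge1/n>1/302$, so SRS attains both rates. Otherwise $M\ge\max\{2,Q/302\}$, and $J/N=n/N+\kappa+\eps/m\le C\Delta$. If $\eps>0$, then $H\le\log\{1+3/(2\eps)\}\le2L$. Also $\theta^2/M\le302\,\theta(\kappa+\eps/m)/n$. Substitution in Theorem \ref{thm:upper} gives the bound $C\theta(\Delta+\eps)/n$ for $\hat F(t)$ and the bound $C\theta(\Delta+n\theta\eps^2)/n$ for $\tilde F(t)$.

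\emph{A family of populations.} For the lower bounds, use the nominator $K_\kappa$ and units $(U,D)$ with $\PP(D=1\mid U=u)=p(u)$ and $Y=t+1-2D$. Then $F(t)=\int p$ and $F(t)\eps(t)=\int pe_\kappa$, where integrals are over $[0,1]$. Put
\[
v=\max\{\kappa,\eps/m\},\qquad p_0(u)=\frac{\theta}{16v}\,\I(u\le v).
\]
Since $\theta\le2v$, we have $p_0\le1/8$. The average of $e_\kappa$ on $[0,v]$ is at most $\eps/2$, so $\int p_0e_\kappa\le\eps\theta/32$. Call a function $g$ admissible if
\[
0\le g\le1/8,\qquad \int g\le\theta/2,\qquad \int ge_\kappa\le\eps\theta/32 .
\]
Every $p$ with $p_0\le p\le p_0+g$ then belongs to the class, because $\int pe_\kappa\le\eps\theta/16\le\eps\int p$.

We use two standard facts. Suppose that the laws of the data under two members of the class have chi-square divergence $\chi^2$, and that their prevalences differ by $b$. If $\chi^2\le1$, their total variation distance is at most $1/2$, and Le Cam's two-point bound gives $\mathcal R\ge b^2/8$. By the Cauchy--Schwarz inequality, $\mathcal R_u\ge b^2/\chi^2$.

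For admissible $g$, compare $p=p_0+g$ with $p-d$, where $d=\frac12\min\{g,\sqrt{g/n}\}$. Reveal the values $U$ of all units to the researcher, so that nominations carry no further information. Whichever unit is measured next, the factor that it contributes to the likelihood ratio has, under $p$, conditional second moment at most
\[
1+\sup_{u:\,p(u)>0}\frac{d(u)^2}{p(u)\{1-p(u)\}}\le1+\frac1{2n}.
\]
Thus $\chi^2\le\exp(1/2)-1<1$ for every adaptive procedure, and
\begin{equation}\label{eq:two}
\mathcal R\ge\frac1{32}\left(\int\min\{g,\sqrt{g/n}\}\right)^2 .
\end{equation}

\emph{Ties.} The function $g=p_0$ is admissible. Since $n\theta\ge1\ge v$, inequality \eqref{eq:two} gives $\mathcal R\ge c\theta v/n\ge c\theta\kappa/n$.

\emph{Cases spread over the whole population.} Let $\eps>0$. The constant $g=\eps\theta/32$ is admissible and gives $\mathcal R\ge c\min\{\eps^2\theta^2,\eps\theta/n\}$. For this pair $d$ is constant, $2nd^2/g\le1/2$, and $\chi^2\le(1+2d^2/g)^n-1\le4nd^2/g$. Hence $\mathcal R_u\ge g/(4n)=c\eps\theta/n$.

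\emph{Cases which are missed occasionally.} If $\kappa\ge\eps^{3/4}/m$, then $\kappa\ge\eps L/(2m)$, and the bound for ties already covers the logarithmic term. Otherwise, set $u_1=\eps^{3/4}/m$, $u_2=\eps^{2/3}/m$ and
\[
g(u)=\frac{\eps\theta}{32mLu^2}\,\I(u_1\le u\le u_2).
\]
Here $\theta\le2v\le2u_1$ and $\log(u_2/u_1)=L/12$. Therefore
\[
g\le\frac{\eps^{1/4}}{16L}\le\frac18,\qquad \int g\le\frac{\theta\eps^{1/4}}{32L}\le\frac\theta2,\qquad \int ge_\kappa\le\frac{\eps\theta}{384},
\]
and $g$ is admissible. On $[u_1,u_2]$ we have $ng\ge m\eps^{-1/3}/(32L)\ge1/36$, so the minimum in \eqref{eq:two} is at least $\frac16\sqrt{g/n}$. Since $\int\sqrt g=(L/12)\{\eps\theta/(32mL)\}^{1/2}$, it follows that $\mathcal R\ge c\theta\eps L/(mn)$.

\emph{The number of nominations.} At most $N'=mQ+n\le2mQ$ different units are ever presented or measured. The procedure can therefore be simulated from $N'$ fully observed independent units. Compare $p_0$ with $(1-\eta)p_0$, where $\eta^2=1/(N'\theta)\le1$. Both belong to the class. The divergence for one unit is at most $2\eta^2\int p_0=1/(8N')$, so $\chi^2<1$. The prevalences differ by $\eta\theta/16$, and hence $\mathcal R\ge c\theta/(mQ)$.

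Averaging these bounds, and using $\mathcal R_u\ge\mathcal R$, completes the proof.
\end{proof}

\subsection{Efficient estimation for an individual nominator}

Theorem \ref{thm:main} concerns the worst nominator in a class. We now show that, when nominations are plentiful, each nominator can be used to its exact limit.

Let $\phi_1,\phi_2,\ldots$ be an orthonormal basis of $L^2(P^{m-1})$. The \emph{type} $T(x)$ of a unit is the collection of the numbers
\[
c_{S,l}(x)=\int K(S\mid x,z)\phi_l(z)\,P^{m-1}(dz).
\]
Two units have the same type exactly when the nominator treats them alike in almost every company. This is the identification of twins familiar from graph limits \citep{Lovasz}. Define
\[
p_*=\PP\{Y\le t\mid T(X)\},\qquad \sigma_*=\E\sqrt{p_*(1-p_*)} .
\]

\begin{thm}\label{thm:eff}
Fix $m$ and $t$.

(a) If $Q_n/n\to\infty$, there are $(n,Q_n)$-procedures, not depending on $(P,K)$, whose estimators $F_n^*(t)$ have the following properties for every $(P,K)$. They are unbiased, $n\V\{F_n^*(t)\}\to\sigma_*^2$, and
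\[
\sqrt n\{F_n^*(t)-F(t)\}\xrightarrow{d}N(0,\sigma_*^2).
\]
Moreover, $\sigma_*^2$ can be estimated consistently from the same data.

(b) For every $(P,K)$ and any estimators $F_n(t)$ based on $n$ measurements and any finite number of nominations,
\[
\lim_{a\to\infty}\liminf_{n\to\infty}\ \sup_{P'}\ n\,\E_{P',K}\{F_n(t)-F'(t)\}^2\ge\sigma_*^2,
\]
where $P'$ ranges over the populations within total variation distance $a/\sqrt n$ of $P$, and $F'$ is the CDF of $Y$ under $P'$.
\end{thm}

\begin{proof}
The expansion $K(S\mid x,z)=\sum_lc_{S,l}(x)\phi_l(z)$ holds in $L^2(P^m)$. Hence $K(S\mid\cdot)$ is unchanged by taking the conditional expectation, in its first argument, given the type. By equivariance the same holds in each argument. Applying these $m$ operations in turn shows that $K$ is $P^m$-almost everywhere a function of the $m$ types.

(a) For small $n$ use SRS. Otherwise choose integers $k=k_n\to\infty$ with $k\le\log\log n$ and $2k^2n\le Q_n$. Draw reference groups $Z_1,\ldots,Z_k$, each of $m-1$ units. The \emph{profile} $W=(S_1,\ldots,S_k)$ of a further unit consists of the answers obtained by presenting it with each group. It takes at most $(\log n)^m$ values. Obtain the profiles of $n_0=\lceil\sqrt n\rceil$ pilot units and of $N=kn$ main units.

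Measure the pilot units. Let $\hat p(w)$ be the proportion of cases among those with profile $w$, or zero if there are none. Put $\delta=n^{-1/8}$ and $\hat\sigma=\sqrt{\hat p(1-\hat p)}+\delta$. Draw $n_1=n-n_0$ main units independently with probabilities $q_i\propto\hat\sigma(W_i)$, measure them, and set
\[
F_n^*(t)=\frac1N\sum_{i=1}^N\hat p(W_i)+\frac1{n_1}\sum_{l=1}^{n_1}\frac{D_{I_l}-\hat p(W_{I_l})}{Nq_{I_l}} .
\]
Let a bar denote an average over the main units. Given everything except the last draws, this estimator has mean $\bar D$, so it is unbiased. Also $n\V(\bar D)\le1/k\to0$. Each summand in the second sum has conditional variance
\begin{equation}\label{eq:cv}
\overline{\hat\sigma}\cdot\overline{(D-\hat p)^2/\hat\sigma}-\big(\overline{D-\hat p}\big)^2 .
\end{equation}
We show that \eqref{eq:cv} tends to $\sigma_*^2$ in $L^1$.

For one main unit, extend the reference groups and answers to infinite sequences. Let $p_k=\E(D\mid Z_1,S_1,\ldots,Z_k,S_k)$ and $\sigma_k=\sqrt{p_k(1-p_k)}$. By the strong law, $k^{-1}\sum_{j\le k}\I(S_j=S)\phi_l(Z_j)\to c_{S,l}(X)$. The infinite sequence therefore determines the type. Given the type, it is independent of $D$. Martingale convergence now gives $p_k\to p_*$ in $L^1$.

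Given the reference groups, a profile of probability $\omega>0$ has its conditional mean estimated by $\hat p$ with mean square error at most $2/(n_0\omega)$. Hence $\E(\hat p-p_k)^2\le2(\log n)^m/n_0$. Since $(\hat\sigma-\sigma_k)^2\le2|\hat p-p_k|+2\delta^2$, we obtain
\[
\E\{(\hat\sigma-\sigma_k)^2+(\hat p-p_k)^2\}/\delta\to0 .
\]
Given the profile, the pilot and the reference groups, the mean of $(D-\hat p)^2/\hat\sigma$ is
\[
2\sigma_k-\hat\sigma+\frac{(\hat\sigma-\sigma_k)^2+(\hat p-p_k)^2}{\hat\sigma}.
\]
Thus, given only the pilot and the reference groups, the means of $\hat\sigma$, $(D-\hat p)^2/\hat\sigma$ and $D-\hat p$ tend in $L^1$ to $\sigma_*$, $\sigma_*$ and $0$. The main units are conditionally independent, so their averages differ from these means by $O(\delta^{-1}N^{-1/2})$ in $L^2$. As $\hat\sigma$ and $D-\hat p$ are bounded, \eqref{eq:cv} tends to $\sigma_*^2$ in $L^1$, which gives the limit of the variance. The summands are bounded by $2n^{1/8}$. Lindeberg's theorem, applied conditionally, gives the normal limit, and Chebyshev's inequality shows that their sample variance is consistent for $\sigma_*^2$.

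(b) Write $\sigma=\sqrt{p_*(1-p_*)}$, fix $\gamma>0$, and let $\xi=(D-p_*)\I(\sigma\ge\gamma)/\sigma$, with $\xi=0$ when $\sigma=0$. For $|h|<\gamma$ define $dP_h=(1+h\xi)\,dP$. Its total variation distance from $P$ is at most $|h|$. Since $\E(\xi\mid T)=0$, the law of $T$ does not depend on $h$, while the prevalence is $F(t)+hb_\gamma$ with $b_\gamma=\E\{\sigma\I(\sigma\ge\gamma)\}$.

Reveal all types. As $P_h\ll P$, the nominations then carry no further information. Any newly measured unit has conditional Fisher information $\E\{\xi^2/(1+h\xi)\mid T\}\le(1-|h|/\gamma)^{-1}$. The scores are martingale differences, so the total information is at most $n(1-|h|/\gamma)^{-1}$. The van Trees inequality \citep{Gill} bounds the Bayes risk for $h$ below by the reciprocal of the sum of the average Fisher information and the prior information. The cosine-squared prior on $[-a/\sqrt n,a/\sqrt n]$ has information $\pi^2n/a^2$. The lower limit in the statement is thus at least $b_\gamma^2/(1+\pi^2/a^2)$. Let $a\to\infty$ and then $\gamma\to0$.
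\end{proof}

\section{Comparisons}\label{sec:comp}

\subsection{Asymptotic comparison}

By Theorem \ref{thm:eff}, the best asymptotic relative efficiency (ARE) with respect to SRS is $F(t)\{1-F(t)\}/\sigma_*^2$. We now find the exact ARE which is guaranteed by the tie index and the miss rate. For $\kappa=0$, inequality \eqref{eq:border} below is the feasibility condition for auctions in \citet{Border}. The lemma shows that one nominator remains extremal when ties are allowed.

\begin{lem}\label{lem:border}
If the tie index is at most $\kappa$, then for every measurable set $B$,
\begin{equation}\label{eq:border}
\E\{e(X)\I(X\in B)\}\ge\int_0^{P(B)}e_\kappa(u)\,du .
\end{equation}
Consequently, $\E\Psi(e(X))\le\int_0^1\Psi(e_\kappa(u))\,du$ for every smooth, convex, nonincreasing function $\Psi$ on $[0,1]$.
\end{lem}

\begin{proof}
Let $v=P(B)$. The expected number of tied units in $B$ is $m\E[\{1-e(X)\}\I(X\in B)]$. It is at most $mv$. It is also at most $s-(1-v)^m$, because a tied unit outside $B$ exists whenever the whole set avoids $B$. Now
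\[
\min\{mv,\ m\kappa+(1-\kappa)^m-(1-v)^m\}=m\int_0^v\{1-e_\kappa(u)\}\,du,
\]
which proves \eqref{eq:border}. Taking $B=\{e<y\}$ gives $\E\{y-e(X)\}_+\le\int(y-e_\kappa)_+$. The function $\Psi$ is a constant plus a nonnegative mixture of the functions $x\mapsto(y-x)_+$.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $0<\theta<1$, $0\le\kappa<1$ and $\eps_-<\eps<\eps_+$, where $\eps_-=\theta^{-1}\int_0^\theta e_\kappa$ and $\eps_+=\int_0^1e_\kappa$. Put $\psi(z)=(z+\sqrt{1+z^2})/2$. The function
\[
\Gamma(\lambda,\mu)=\int_0^1\psi\{\mu-\lambda e_\kappa(u)\}\,du-\mu\theta+\lambda\eps\theta
\]
has a minimizer $(\lambda,\mu)$ on $\mathbb R^2$ with $\lambda>0$. Over all $(P,K)$ with $F(t)=\theta$, tie index at most $\kappa$ and $\eps(t)\le\eps$,
\[
\max\sigma_*=\Gamma(\lambda,\mu)=\frac12\int_0^1\frac{du}{\sqrt{1+\{\mu-\lambda e_\kappa(u)\}^2}} .
\]
\end{thm}

\begin{proof}
For $p\in[0,1]$ and real $z$,
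\begin{equation}\label{eq:fenchel}
\sqrt{p(1-p)}+zp\le\psi(z),
\end{equation}
with equality at $p=\psi'(z)$, where $\sqrt{p(1-p)}=1/(2\sqrt{1+z^2})$. Hence $\Gamma(\lambda,\mu)\ge\mu(\int p-\theta)-\lambda(\int pe_\kappa-\eps\theta)$ for every function $p$ with values in $[0,1]$. For $p=0$, $p=1$ and $p=\I_{[0,\theta]}$, the points $(\int p,\int pe_\kappa)$ are $(0,0)$, $(1,\eps_+)$ and $(\theta,\theta\eps_-)$. Their triangle contains $(\theta,\theta\eps)$ in its interior. So $\Gamma$ tends to infinity at infinity and has a minimizer.

At the minimizer, $p=\psi'(\mu-\lambda e_\kappa)$ satisfies $\int p=\theta$ and $\int pe_\kappa=\eps\theta$. If $\lambda\le0$, then $p$ is a nondecreasing function of $e_\kappa$, and $\int pe_\kappa\ge\theta\eps_+$, a contradiction.

For any $(P,K)$ in the statement, $e(X)$ is a function of the type, so $\E\{p_*e(X)\}=\theta\eps(t)\le\theta\eps$. Apply \eqref{eq:fenchel} with $p_*$ and $z=\mu-\lambda e(X)$, and then Lemma \ref{lem:border}. This gives $\sigma_*\le\Gamma(\lambda,\mu)$. For the nominator $K_\kappa$ and $\PP(D=1\mid U)=p(U)$, the type is a function of $U$ and determines $p(U)$. Hence $p_*=p(U)$, and equality holds throughout.
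\end{proof}

The two excluded ranges are extreme. By \eqref{eq:border}, a miss rate below $\eps_-$ is impossible, while $\eps_+$ is the miss rate of $K_\kappa$ when $U$ is independent of $Y$. A simpler bound, valid without these restrictions, follows from the Cauchy--Schwarz inequality and Lemma \ref{lem:border}. For every $\delta>0$,
\begin{equation}\label{eq:simple}
\sigma_*^2\le\E[p_*\{\delta+e(X)\}]\ \E\frac1{\delta+e(X)}\le F(t)\{\delta+\eps(t)\}\int_0^1\frac{du}{\delta+e_\kappa(u)} .
\end{equation}

For example, take $m=5$, no ties and $\eps(t)\le0.05$. With $\delta=0.01$ the integral is less than $2.05$, so $\sigma_*^2\le0.123F(t)$ for every such nominator. In contrast, the asymptotic variances of the two estimators of \citet{AZA} under their perfect ranking model are at least $F(t)\{1-F(t)\}/m$. This is because each measured indicator is a randomized function of the $m$ indicators in its set. A fallible nominator who is consulted repeatedly can thus save more measurements than a perfect one consulted once per measurement.

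As a second example, let $Y$ be standard normal, and let the nominator choose the smallest perceived value $\rho Y+\sqrt{1-\rho^2}Z$, as in \citet{Dell}. Here $\rho\in(0,1]$, and $Z$ is an independent standard normal error attached to the unit. A union bound gives $\eps(t)\le(m-1)\Phi(\rho t/\sqrt{2-\rho^2})$, where $\Phi$ is the standard normal CDF. Use \eqref{eq:simple} with $\delta$ equal to this bound, and note that $e_0(u)\ge u$. For fixed $m$ and $\rho$, as $F(t)\to0$,
\[
\mathrm{ARE}\ge F(t)^{-\rho^2/(2-\rho^2)+o(1)}\to\infty .
\]

\subsection{Finite sample size comparisons}

We first note that the condition $\theta\le\kappa+\eps/m$ in Theorem \ref{thm:main} is necessary up to a constant. Suppose that $\eps(t)\le\eps\le1/2$ and $v=F(t)>8\kappa$. By \eqref{eq:border} and the monotonicity of $e_0$, the average $\bar e$ of $e_0$ on $[0,v]$ satisfies $\bar e\le8\eps/7\le4/7$. Since $\bar e\ge1-1/(mv)$, we have $mv\le7/3$. Concavity then gives $\bar e\ge e_0(v)/2\ge cmv$. Hence $F(t)\le C(\kappa+\eps/m)$ in every case.

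The variance under SRS is about $\theta/n$. Under the conditions of Theorem \ref{thm:main}, the fraction of the SRS sample size that is needed is therefore of order $\Delta+\eps\min(1,n\theta\eps)$. This has three consequences.

First, at the PNS budget $Q=n$ the fraction is of order $1/m+\kappa+\eps\min(1,n\theta\eps)$. While $n\theta\eps<1$, it is rate optimal to ignore the units that were not nominated and accept the bias. As $n$ increases, the last term grows to $\eps$, for every design and estimator. This agrees qualitatively with the falling efficiencies reported by \citet{AZA}. Unlike the risk of a biased estimator, however, the optimal risk keeps decreasing at the rate $1/n$.

Second, for unbiased estimation, put $\Delta_\infty=\kappa+\eps+(\eps/m)\log(1/\eps)$. The rate available with unlimited nominations is reached exactly when $Q$ is at least of order $n\max\{1,1/(m\Delta_\infty)\}$. Thus, up to a constant factor, neither intransitivity nor dependence on the other units in the set requires more nominations than the consistent nominator $K_\kappa$ used in the lower bound.

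Third, a declared tie is cheaper than a guess. Suppose that $0<m\kappa\le1/2$ and that every case has $U\le\kappa$. The nominator $K_\kappa$ has miss rate zero, and $\Delta_\infty=\kappa$. If it names one tied unit at random instead, its tie index is zero and its miss rate is $1-\{1-(1-\kappa)^m\}/(m\kappa)$, which is of order $m\kappa$. The guarantee available from these two summaries is then worse by a factor of order $m+\log\{1/(m\kappa)\}$.

\section{Concluding remarks}\label{sec:concl}

This paper determined, up to universal constants and under the conditions of Theorem \ref{thm:main}, how precisely a prevalence can be estimated from a given number of measurements and partial nominations. No model for the ranking errors or the ties was used, apart from the absence of memory. For $Q/n\to\infty$, the exact efficiency bound of each nominator was attained by one unbiased procedure. It yields asymptotically valid normal confidence intervals whenever $\sigma_*>0$, without perfect ranking. The results for the upper tail follow by replacing $Y$ with $-Y$.

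Several limitations should be noted. The constants in RPNS were chosen to keep the proof short and are large, so Theorem \ref{thm:main} does not by itself promise a gain in a small survey. No simulation or data study is reported here. The tuning in that theorem uses $\kappa$ and $\eps$, and the choice between the two estimators uses $\theta$, although $\hat F(t)$ is unbiased whatever values are used. The procedure of Theorem \ref{thm:eff} needs no such knowledge, but its guarantee is asymptotic for each fixed nominator and is not uniform. Both designs require that units can be presented more than once, which is easier with medical records than with patients. The exact minimax constant for a bounded ratio $Q/n$, and the precision attainable from a nominator who remembers earlier sets, remain open.

\end{document}
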